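\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\myP}{\mathcal{P}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\niv}{\mathit{niv}}
\newcommand{\vc}[1]{\mathbf{#1}}

\title{Optimal M\"obius and Zeta Transforms on Wide Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pegolotti, Seifert, and P\"uschel showed that the zeta and M\"obius transforms on a poset with $n$ elements and width $k$ take $O(nk)$ time and space after a precomputation. We compute both transforms with $O((nk+n^{2-1/28})/\log n)$ additions and subtractions, again after a polynomial-time precomputation. For $k\ge n^{27/28}$ this is $O(nk/\log n)$ time and space, and we prove that in the worst case no arithmetic circuit does better by more than a constant factor. For any width $k\ge2$ we obtain $O(nk/\log k)$, provided that each element is incomparable to at most $k^{28/27}$ others. The main tool is an algorithm that multiplies a fixed $m\times m$ zero-one matrix by $t$ vectors with a single addition per nonzero entry, plus an overhead of $O(t^2m^{2-3/83}\log m)$.
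\end{abstract}

\section{Introduction}

Let $(\myP,\preceq)$ be a partially ordered set (poset) with $n$ elements. By M\"obius inversion~\cite{rota}, two functions $f,g:\myP\to\R$ satisfy
\begin{equation}\label{eq:inv}
g(x)=\sum_{y\preceq x}f(y)\ \text{ for all }x
\quad\text{if and only if}\quad
f(x)=\sum_{y\preceq x}\mu(y,x)g(y)\ \text{ for all }x,
\end{equation}
where $\mu$ is the M\"obius function of $\myP$. The map $f\mapsto g$ is the \emph{zeta transform} and its inverse is the \emph{M\"obius transform}. We ask how many operations they require when the poset is fixed in advance.

Direct evaluation costs $O(n^2)$. Pegolotti, Seifert, and P\"uschel~\cite{psp} lowered this to at most $nk-k$ additions or subtractions, where the width $k$ is the largest size of an antichain. They factor the zeta matrix as $Z=UV$, where $V$ takes prefix sums along $k$ chains and $U$ has at most $nk$ nonzero entries. Each of these entries costs about one operation.

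In this paper we let one operation account for $\Theta(\log n)$ entries, at the price of a subquadratic overhead. Both transforms then take
\[
O\!\left(\frac{nk+n^{2-1/28}}{\log n}\right)
\]
additions and subtractions on every poset (Theorem~\ref{th:main}). A counting argument gives a worst-case lower bound of $\Omega(nk/\log n)$ for arbitrary arithmetic circuits (Theorem~\ref{th:lower}). Hence, for $n^{27/28}\le k\le n$, the worst-case complexity on posets of width at most $k$ is $\Theta(nk/\log n)$. For narrower posets we gain a factor $\log k$ if no element is incomparable to more than $k^{28/27}$ others (Corollary~\ref{co:local}). We do not improve $O(nk)$ for general posets with $k\le n^{27/28}/\log n$.

\mypar{Related work}
Faster transforms are known for special posets: the powerset lattice~\cite{yates}, lattices with few irreducible elements~\cite{bjorklund}, semimodular lattices~\cite{kaski}, and lattices of subspaces~\cite{perles}. For arbitrary posets, the best earlier bounds we know come from~\cite{psp} and from classical results on zero-one matrices.

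Lupanov~\cite{lupanov} showed that any $n\times n$ zero-one matrix can be applied with $O(n^2/\log n)$ additions, by tabulating sums over short patterns. Nechiporuk~\cite{nechiporuk} extended this to sparse matrices; see~\cite{js} for a survey. For large $k$, these methods apply $U$ with $O(nk\log(2n/k)/\log n)$ additions. This is $o(nk)$ only if $k=n^{1-o(1)}$, and it is $O(nk/\log n)$ only if $k=\Theta(n)$. The limitation is inherent: for $n^{\varepsilon}\le k\le n^{1-\varepsilon}$, applying $U$ without subtractions can require $\Omega(nk)$ additions (Theorem~\ref{th:mono}). On the other hand, for fixed $k$ a poset of width $k$ is determined up to isomorphism by $O(nk)$ bits~\cite{bg}, which suggests $nk/\log n$ as the target.

We reduce the transforms to products of a sparse matrix with several vectors. Alman and Vassilevska Williams~\cite{avw} recently gave the first polynomial speedup for the transposed problem of computing selected entries of a thin matrix product; see~\cite{kl,anvw} for later developments. We follow their plan of combining few products that belong to individual entries with products that many entries share. For $t$ vectors, their bounds spend a power of $t$ per entry and save a power of $t$ on the quadratic term. We need constant cost per entry and a saving that is a power of $n$, with $t$ only logarithmic. Unlike them, we may preprocess the sparse matrix.

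Our identity for this task is built on the coding construction of Alon, Moitra, and Sudakov~\cite{ams}, which partitions a nearly complete graph into large induced matchings. The device of multiplying sums and then correcting the unwanted terms goes back to Pan~\cite{pan} and Sch\"onhage~\cite{schoenhage}.

\mypar{Applications}
In signal processing on lattices and posets, the M\"obius transform serves as the Fourier transform~\cite{psw}, and one poset is used for many signals. This and further applications are surveyed in~\cite{psp}. Our results are asymptotic. The hidden constants are large, and we make no claim about practical runtime.

\section{Background}\label{sec:back}

We fix the cost model and recall the factorization from~\cite{psp}.

\mypar{Notation}
Logarithms are to base $2$. Matrices are uppercase letters and vectors are bold. We number the elements of $\myP$ as $1,\dots,n$ so that $y\prec x$ implies $y<x$.

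\subsection{Zeta and M\"obius transform}

Let $Z$ be the $n\times n$ matrix whose entry $(x,y)$ is $1$ if $y\preceq x$ and $0$ otherwise, and let $M=Z^{-1}$. Then \eqref{eq:inv} says that $\vc g=Z\vc f$ if and only if $\vc f=M\vc g$.

A \emph{program} is a fixed sequence of operations. Each operation forms the sum or difference of two values, chosen among the inputs, zero, and earlier results. Programs therefore work over any abelian group. Multiplication by a fixed integer $z$ takes $O(\log(2+|z|))$ operations by repeated doubling. As in~\cite{psp}, a number or an index occupies one memory cell and an arithmetic operation takes unit time. A stored program with $S$ operations then runs in $O(S+n)$ time and space.

\subsection{Chain decomposition and reachability}

By Dilworth's theorem~\cite{dilworth}, $\myP$ can be partitioned into $k$ chains $\Zc_1,\dots,\Zc_k$. Following Simon~\cite{simon}, let $\niv_j(x)$ be the largest $y\in\Zc_j$ with $y\preceq x$, if there is one. Define $n\times n$ zero-one matrices $U$ and $V$ as follows:
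\begin{itemize}
\item entry $(x,y)$ of $U$ is $1$ if $y=\niv_j(x)$ for some $j$;
\item entry $(x,y)$ of $V$ is $1$ if $y\preceq x$ and both lie on the same chain.
\end{itemize}
The elements of $\Zc_j$ below $x$ form an initial segment of $\Zc_j$ that ends in $\niv_j(x)$. This gives the factorization~\cite{psp}
\begin{equation}\label{eq:uv}
Z=UV.
\end{equation}
Both $V$ and $V^{-1}$ can be applied with $n-k$ operations, by sums or differences along the chains. The matrix $U$ is lower triangular with unit diagonal.

We use one further property. As $x$ moves up a chain $\Zc_i$, the element $\niv_j(x)$ stays defined once it is defined, and it never moves down $\Zc_j$. So the ones of $U$ with row in $\Zc_i$ and column in $\Zc_j$ form a sequence that is monotone in both coordinates. We call this sequence the \emph{staircase} $(i,j)$.

\section{Main results}\label{sec:main}

\begin{theorem}\label{th:main}
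Let $\myP$ be a poset with $n\ge2$ elements and width $k$. Its zeta and M\"obius transforms each have a program with
\[
O\!\left(\frac{nk+n^{2-1/28}}{\log n}\right)
\]
operations. For $k\ge n^{27/28}$, both transforms thus take $O(nk/\log n)$ time and space. Given a decomposition into $k$ chains and its maps $\niv_j$, the programs can be constructed deterministically in $O(n^{2.1})$ time.
\end{theorem}

The proof has three parts. First, we multiply a sparse matrix by several vectors for about the price of one. Second, we use this to apply a matrix to a single vector quickly whenever its ones can be visited in short steps. Third, we cut $U$ into blocks with this property, in a way that also permits solving a system with $U$. The construction time is treated in Section~\ref{sec:alg}. Throughout, $\theta=3/83$.

\subsection{One sparse matrix and several vectors}

\begin{theorem}\label{th:multi}
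Let $G$ be an $m\times m$ zero-one matrix with $e$ ones, and let $t\ge1$. There is a program that maps $\vc x_1,\dots,\vc x_t$ to $G\vc x_1,\dots,G\vc x_t$ with
\[
e+O\big(t^2m^{2-\theta}\log(2m)\big)
\]
operations.
\end{theorem}

\mypar{Close and far pairs}
The following lemma is a variant of the construction in~\cite[Sec.~2.2]{ams}. For a pair $s$ we write $s=(u(s),v(s))$.

\begin{lemma}\label{le:pairs}
Let $h\ge1$, $L=2^{240h}$, and $T=2^{9h}$. There is a set $\Lc$ of $L$ labels, a partition of $\Lc\times\Lc$ into \emph{close} and \emph{far} pairs, and an action $s\mapsto s^\gamma$ of the additive group $\F_T^2$ on the far pairs, such that:
\begin{enumerate}
\item[(a)] there are at most $L^2/T$ close pairs;
\item[(b)] if $s$ is far and $\gamma\ne0$, then $(u(s),v(s^\gamma))$ is close. In particular, $s^\gamma\ne s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lc=\{1,\dots,64\}^{40h}$. Call $(u,v)$ close if $u$ and $v$ agree in at least $5h$ coordinates. If $X$ is the number of agreements of a uniformly random pair, then the mean of $9^X$ is $(9/8)^{40h}$. Markov's inequality and $3^{70}<2^{111}$ give
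\[
\Pr[X\ge5h]\le\frac{(9/8)^{40h}}{9^{5h}}=\left(\frac{3^{70}}{2^{120}}\right)^{h}\le 2^{-9h}.
\]
This proves (a).

A Hamming ball of radius $5h$ in $\F_2^{40h}$ has at most $2^{40hH(1/8)}<2^{22h}$ points, where $H$ is the binary entropy and $H(1/8)<0.544$. So the balls around the words of a linear code of dimension below $18h$ do not cover $\F_2^{40h}$. By repeatedly adjoining an uncovered vector, we obtain a linear code of dimension $18h$ whose nonzero words have weight at least $5h$. We identify its additive group with $\F_T^2$.

For a codeword $\gamma$, let $s^\gamma$ arise from $s=(u,v)$ by exchanging $u_i$ and $v_i$ in all coordinates with $\gamma_i=1$. This is a group action. It preserves the set of agreeing coordinates, so it maps far pairs to far pairs. Finally, $v(s^\gamma)$ agrees with $u(s)$ wherever $\gamma_i=1$, which proves (b).
\end{proof}

\mypar{Proof of Theorem~\ref{th:multi}}
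Let $h$ be the largest integer with $2^{249h}\le m$, and put $L=2^{240h}$ and $T=2^{9h}$. Since $\theta=9/249$, we have
\begin{equation}\label{eq:sizes}
L\le m^{1-\theta}\qquad\text{and}\qquad 2^{-9}m^\theta\le T\le m^\theta.
\end{equation}
If $h=0$ or $t>T$, direct evaluation with $tm^2$ operations meets the bound. So assume $h\ge1$ and $t\le T$, and apply Lemma~\ref{le:pairs}.

Let $B=\lceil m/L\rceil$, so that $LB\le2m$. After padding with zeros, we split $G$ into $B\times B$ blocks $G_s$ with $s\in\Lc\times\Lc$, and each $\vc x_r$ into pieces $\vc x_{v,r}$ of length $B$ with $v\in\Lc$. We must compute
\[
\vc y_{u,r}=\sum_{v\in\Lc}G_{(u,v)}\,\vc x_{v,r}\qquad(u\in\Lc,\ 1\le r\le t).
\]

Choose distinct lines $\Gamma_1,\dots,\Gamma_t$ through the origin of $\F_T^2$. They are subgroups of order $T$, and any two meet only in $0$. An \emph{$r$-class} is an orbit of $\Gamma_r$ on the far pairs, and $\Cc_r(s)$ denotes the $r$-class of $s$. By (b), each class has $T$ members, so there are at most $L^2/T$ classes for each $r$.

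For every $r$ and every $r$-class $\Cc$, we compute one shared product:
\begin{equation}\label{eq:shared}
\vc a_{\Cc,r}=\sum_{s\in\Cc}\vc x_{v(s),r},\qquad
\vc q_{\Cc,r}=\Big(\sum_{s\in\Cc}G_s\Big)\vc a_{\Cc,r}.
\end{equation}
For every far pair $s$, we compute one product that serves all $t$ vectors:
\begin{equation}\label{eq:private}
\vc b_s=\sum_{r=1}^t\big(\vc a_{\Cc_r(s),r}-\vc x_{v(s),r}\big),\qquad
\vc p_s=G_s\vc b_s.
\end{equation}
For every far pair $s$ and every $r$, we combine them into
\begin{equation}\label{eq:z}
\vc z_{s,r}=\vc q_{\Cc_r(s),r}-\sum_{s'\in\Cc_r(s)\setminus\{s\}}\vc p_{s'}.
\end{equation}

\emph{The identity.}
Fix $s$ and $r$. Write $\equiv$ for equality up to terms $\pm G_{s'}\vc x_{v,r'}$ in which $(u(s),v)$ is close. By (b), this covers every term that contains a piece $\vc x_{v(s^\gamma),r'}$ with $\gamma\ne0$. Hence
\begin{equation}\label{eq:q}
\vc q_{\Cc_r(s),r}
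=\sum_{\gamma,\gamma'\in\Gamma_r}G_{s^\gamma}\,\vc x_{v(s^{\gamma'}),r}
\equiv\sum_{\gamma\in\Gamma_r}G_{s^\gamma}\,\vc x_{v(s),r}.
\end{equation}
Next, let $\gamma\in\Gamma_r\setminus\{0\}$. Then
\begin{equation}\label{eq:p}
\vc p_{s^\gamma}
=\sum_{r'=1}^t\ \sum_{\gamma'\in\Gamma_{r'}\setminus\{0\}}G_{s^\gamma}\,\vc x_{v(s^{\gamma+\gamma'}),r'}
\equiv G_{s^\gamma}\,\vc x_{v(s),r}.
\end{equation}
Indeed, $\gamma+\gamma'=0$ requires $\gamma'\in\Gamma_r\cap\Gamma_{r'}$, and hence $r'=r$. Subtracting \eqref{eq:p} from \eqref{eq:q} for all $\gamma\in\Gamma_r\setminus\{0\}$ leaves
\[
\vc z_{s,r}\equiv G_s\,\vc x_{v(s),r}.
\]
We sum this over the far pairs with $u(s)=u$. The remaining summands of $\vc y_{u,r}$ come from close pairs. Therefore
\begin{equation}\label{eq:final}
\vc y_{u,r}=\sum_{\substack{s\text{ far}\\u(s)=u}}\vc z_{s,r}
+\sum_{\substack{v:\ (u,v)\text{ close}}}\ \sum_{r'=1}^tK_{u,v,r,r'}\,\vc x_{v,r'}
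\end{equation}
for integer $B\times B$ matrices $K_{u,v,r,r'}$ that do not depend on the input vectors. Each $\vc z_{s,r}$ expands into at most $2tT^2$ terms. So the entries of these matrices have absolute value at most $1+2tLT^2=m^{O(1)}$.

\emph{The cost.}
The matrices $\sum_{s\in\Cc}G_s$ and $K_{u,v,r,r'}$ are precomputed. There are three contributions.
\begin{itemize}
\item The products $\vc p_s$ take at most $e$ additions in total.
\item The vectors $\vc a_{\Cc,r}$, $\vc b_s$, and $\vc z_{s,r}$, and the first sum in \eqref{eq:final}, take $O(tL^2B)=O(tmL)$ operations. For $\vc z_{s,r}$, we sum the $\vc p_{s'}$ once over each whole class, subtract this sum from $\vc q_{\Cc,r}$, and add $\vc p_s$ back.
\item The products in \eqref{eq:shared} and \eqref{eq:final} involve at most $(t+t^2)L^2/T$ matrices of size $B\times B$, by (a). Their entries are integers of size $m^{O(1)}$. Direct evaluation takes $O(t^2m^2\log(m)/T)$ operations.
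\end{itemize}
By \eqref{eq:sizes}, the last two contributions are $O(t^2m^{2-\theta}\log m)$. \qed

\mypar{An example}
The cancellation is already visible for $t=T=2$. Take four pairs $0,1,2,3$, with $1$-classes $\{0,1\},\{2,3\}$ and $2$-classes $\{0,2\},\{1,3\}$. Write $\vc x_i$ and $\vc x'_i$ for the pieces of the two input vectors at pair $i$. Then $\vc p_0=G_0(\vc x_1+\vc x'_2)$, and
\begin{align*}
\vc z_{1,1}&=(G_0+G_1)(\vc x_0+\vc x_1)-\vc p_0
=G_1\vc x_1+\big[(G_0+G_1)\vc x_0-G_0\vc x'_2\big],\\
\vc z_{2,2}&=(G_0+G_2)(\vc x'_0+\vc x'_2)-\vc p_0
=G_2\vc x'_2+\big[(G_0+G_2)\vc x'_0-G_0\vc x_1\big].
\end{align*}
The same product $\vc p_0$ is used for both vectors. The bracketed terms lie at close pairs and are removed by the matrices $K$.

\subsection{Matrices with short tours}

A \emph{tour} of a zero-one matrix is an ordering of the positions of its ones. A step from $(i,j)$ to the next position $(i',j')$ has \emph{cost}
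\[
\log\big(2+|i-i'|+|j-j'|\big).
\]
The cost of a tour is the sum of the costs of its steps.

\begin{lemma}\label{le:tour}
Let $A$ be an $m\times m$ zero-one matrix with a tour of cost $\Lambda$, and let $\tau\ge1$. Then $\vc x\mapsto A\vc x$ has a program with
\[
\Lambda/\tau+O\big(16^\tau\tau^2m^{2-\theta}\log(2m)\big)
\]
operations.
\end{lemma}

\begin{proof}
Cut the tour greedily into \emph{runs}, extending each run as long as its steps cost at most $\tau$ in total. Every run but the last costs more than $\tau$ together with the step that leaves it. So there are at most $1+\Lambda/\tau$ runs. Every step costs more than $1$, so a run has at most $\tau+1$ positions.

The \emph{shape} of a run is the sequence of its steps, viewed as nonzero vectors in $\mathbb Z^2$. To count shapes, give a sequence of total cost $\lambda$ the weight $16^{-\lambda}$. The weights of all single steps sum to
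\[
\sum_{\rho\ge1}\frac{4\rho}{(2+\rho)^4}\le4\sum_{j\ge3}j^{-3}\le\frac12.
\]
Weights multiply under concatenation, so the weights of all finite sequences sum to at most $2$. A shape has weight at least $16^{-\tau}$. Hence at most $2\cdot16^\tau$ shapes occur.

Fix a shape $\pi$ that occurs. Let $(\delta_r,\delta'_r)$, for $1\le r\le t$, be the offsets of its positions from its first position, where $t\le\tau+1$. Let $G_\pi$ be the $m\times m$ matrix that has a one at the first position of every run of shape $\pi$. Define shifted copies of the input by $(\vc x_r)_j=x_{j+\delta'_r}$, with zero for indices out of range. The $r$th positions of the runs of shape $\pi$ contribute exactly $(G_\pi\vc x_r)_i$ to entry $i+\delta_r$ of $A\vc x$.

So we compute $G_\pi\vc x_1,\dots,G_\pi\vc x_t$ by Theorem~\ref{th:multi}, and add the shifted results to the output with at most $tm$ additions. The numbers of ones of all matrices $G_\pi$ sum to the number of runs. Summing over the shapes gives the bound.
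\end{proof}

\subsection{Fast zeta and M\"obius transform}

\mypar{Cutting $U$ into blocks}
For each power of two $m<n$, split $\{1,\dots,n\}$ into consecutive intervals of length $2m$; the last may be shorter. Let $\Ic$ consist of the first $m$ elements of such an interval and $\Jc$ of the rest. If $\Jc$ is nonempty, we call the submatrix $U[\Jc,\Ic]$ a \emph{block of size $m$}. There are at most $n/m$ blocks of size $m$, and every off-diagonal one of $U$ lies in exactly one block.

Inside each block, we list the rows chain by chain, in increasing order within each chain. We list the columns in the same way, and pad with zero rows to size $m\times m$.

\begin{lemma}\label{le:blocks}
The blocks of $U$ have tours of total cost $O(nk)$.
\end{lemma}

\begin{proof}
Consider a block of size $m$. Its rows come from at most $\kappa=\min(k,m)$ chains, and so do its columns. Let $r_i$ and $c_j$ be the numbers of rows from $\Zc_i$ and of columns from $\Zc_j$. The chains that occur divide the block into a grid of \emph{cells}, where cell $(i,j)$ has size $r_i\times c_j$.

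We visit the cells one grid row at a time, alternating direction, so that consecutive cells share a side. In cell $(i,j)$ we visit the ones in the order of staircase $(i,j)$. We bound the steps inside cells and the steps between cells separately.

\emph{Steps inside cells.}
The rows of cell $(i,j)$ are consecutive elements of $\Zc_i$, and its columns are consecutive elements of $\Zc_j$. By monotonicity, its ones form a contiguous part of staircase $(i,j)$. So a step inside the cell is a step of that staircase, with the same displacement when positions are measured along the two chains. No such step is used in two blocks.

The displacements along staircase $(i,j)$ have total $\ell_1$-length at most $|\Zc_i|+|\Zc_j|$. Also $\log(2+z)\le2z$ for $z\ge1$. Over all blocks, these steps therefore cost at most
\[
2\sum_{i,j}\big(|\Zc_i|+|\Zc_j|\big)=4nk.
\]

\emph{Steps between cells.}
Such a step leads from a nonempty cell to the next nonempty one. Its $\ell_1$-length is at most the sum of $r_i+c_j$ over these two cells and the empty cells visited between them. Each cell is counted for at most two steps, and $\log(2+z+z')\le\log(2+z)+\log(2+z')$ for $z,z'\ge0$. So within one block these steps cost at most
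\[
2\sum_{\text{cells }(i,j)}\log(2+r_i+c_j)\le2\kappa^2\log(2+2m/\kappa).
\]
For this inequality, extend the lists of the $r_i$ and $c_j$ by zeros to length $\kappa$, and use the concavity of the logarithm and $\sum r_i,\sum c_j\le m$. Summing over all blocks, with $m$ ranging over powers of two, gives at most
\[
\sum_{m\le k}4nm+2nk\sum_{m>k}\frac km\log\Big(2+\frac{2m}k\Big)=O(nk).\qedhere
\]
\end{proof}

\mypar{Cost of all blocks}
We may assume that $n$ is large, and set $\tau=10^{-4}\log n\ge1$. Then $16^\tau=n^{0.0004}$. By Lemmas~\ref{le:tour} and~\ref{le:blocks}, multiplying every block once by a vector takes
\[
O\Big(\frac{nk}{\log n}\Big)+\sum_m\frac nm\,O\big(n^{0.0004}m^{2-\theta}\log^3n\big)
=O\Big(\frac{nk}{\log n}+n^{2-\theta+0.0004}\log^3n\Big)
\]
operations. Since $\theta-1/28=1/2324>0.0004$, this is within the bound of Theorem~\ref{th:main}.

\mypar{Fast zeta transform}
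By \eqref{eq:uv}, we first compute $\vc c=V\vc f$ and then $\vc g=U\vc c$. For the second product, we start with $\vc g=\vc c$ and add $U[\Jc,\Ic]\,\vc c_\Ic$ to $\vc g_\Jc$ for every block. Beyond the block products, this takes $O(n\log n)$ additions.

\mypar{Fast M\"obius transform}
We first solve $U\vc c=\vc g$ and then compute $\vc f=V^{-1}\vc c$. On an interval with parts $\Ic$ and $\Jc$, the system reads
\[
U[\Ic,\Ic]\,\vc c_\Ic=\vc g_\Ic,\qquad
U[\Jc,\Jc]\,\vc c_\Jc=\vc g_\Jc-U[\Jc,\Ic]\,\vc c_\Ic.
\]
We solve the first system recursively, form the right side of the second, and solve it recursively. Systems of size one need no operation, because the diagonal of $U$ consists of ones. Every block is applied exactly once, and there are $O(n\log n)$ further subtractions. This proves the operation count of Theorem~\ref{th:main} for both transforms.

\mypar{Narrower posets}
The overhead in Theorem~\ref{th:main} shrinks if incomparable elements lie near each other.

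\begin{corollary}\label{co:local}
Let $2\le w\le n$, and suppose that each element of $\myP$ is incomparable to at most $w$ others. Then both transforms have programs with $O\big(n(k+w^{27/28})/\log w\big)$ operations. If $w\le k^{28/27}$, this is $O(nk/\log k)$.
\end{corollary}

\begin{proof}
If $y<x$ are incomparable, then every element numbered between them is incomparable to $x$ or to $y$. So there are fewer than $2w$ such elements. Split $\{1,\dots,n\}$ into $O(n/w)$ consecutive intervals $\Bc_1,\Bc_2,\dots$ of length $2w$; the last may be shorter. Every element of $\Bc_i$ then lies above all of $\Bc_1,\dots,\Bc_{i-2}$. Hence
\[
\vc g_{\Bc_i}=\sigma_i\vc 1+Z[\Bc_i,\Bc_{i-1}]\,\vc f_{\Bc_{i-1}}+Z[\Bc_i,\Bc_i]\,\vc f_{\Bc_i},
\]
where $\sigma_i$ is the sum of $f$ over $\Bc_1\cup\dots\cup\Bc_{i-2}$, and the middle term is absent for $i=1$.

The middle term is part of a zeta transform on the subposet $\Bc_{i-1}\cup\Bc_i$, with input zero on $\Bc_i$. The last term is a zeta transform on $\Bc_i$. Conversely, for $i=1,2,\dots$ in turn, the equation yields $\vc f_{\Bc_i}$ by a M\"obius transform on $\Bc_i$. These subposets have at most $4w$ elements and width at most $k$. By Theorem~\ref{th:main}, each $i$ costs $O((wk+w^{2-1/28})/\log w)$, and all other sums cost $O(n)$ in total. The last claim follows from $w\ge k-1$.
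\end{proof}

\section{Algorithms}\label{sec:alg}

We collect the steps and complete the proof of Theorem~\ref{th:main} by bounding the construction time. The chain decomposition and the maps $\niv_j$ can be obtained in polynomial time; see~\cite{simon,psp}.

\mypar{Precomputation}
The following is done once per poset.
\begin{enumerate}
\item Form the blocks of $U$ and the tours of Lemma~\ref{le:blocks}.
\item Cut each tour into runs, group the runs by shape, and form the matrices $G_\pi$.
\item For each $G_\pi$ not handled by direct evaluation, construct the code of Lemma~\ref{le:pairs}, the classes, and their sums $\sum_{s\in\Cc}G_s$.
\item Expand \eqref{eq:q} and \eqref{eq:p} to obtain the matrices $K$, and write out the operations of \eqref{eq:shared}, \eqref{eq:private}, \eqref{eq:z}, and \eqref{eq:final}.
\end{enumerate}
Listing, cutting, and sorting the tours takes $n^2\log^{O(1)}n$ time. Now consider one matrix $G_\pi$ of size $m$. The greedy search for the code takes $2^{58h}h^{O(1)}=O(m)$ time, which also suffices to construct $\F_T$ and its lines. There are at most $tL^2$ vectors $\vc z_{s,r}$, each with at most $2tT^2$ terms, and each term updates one $B\times B$ matrix. So the remaining work for $G_\pi$ is
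\[
O(t^2L^2T^2B^2)=O(t^2m^{2+2\theta}).
\]
Each block has $O(n^{0.0004})$ shapes, and $t=O(\log n)$. Summing over all blocks gives $n^{2+2\theta+0.0004}\log^{O(1)}n=O(n^{2.1})$ time.

\mypar{The transforms}
The zeta transform applies $V$ and then the block programs, in any order. The M\"obius transform applies the same block programs in the order of the recursive substitution, and then $V^{-1}$. Only the programs need to be kept after the precomputation. For $k\ge n^{27/28}$ they consist of $O(nk/\log n)$ instructions, that is, $O(nk)$ bits.

\section{Lower bounds}\label{sec:lower}

\mypar{Optimality}
An \emph{arithmetic circuit} may use the binary gates $+,-,\times,/$ and arbitrary real constants. The next bound follows by a standard counting argument.

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that the following holds for all large $n$ and all $2\le k\le n$. Some poset with $n$ elements and width at most $k$ requires at least $c\,nk/\log n$ gates in every arithmetic circuit for its zeta transform, and in every one for its M\"obius transform.
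\end{theorem}

\begin{proof}
Let $\kappa=\lfloor k/2\rfloor$. Form $\lfloor n/(2\kappa)\rfloor$ groups, each with $\kappa$ lower and $\kappa$ upper elements. Place each group entirely below the next, and put the remaining elements in a chain on top. Within each group, choose any set of relations $y\prec x$ with $y$ lower and $x$ upper. This gives at least $2^{nk/12}$ posets of width at most $k$. For such $x$ and $y$, the entries $(x,y)$ of $Z$ and $M$ are $1$ and $-1$ if $y\prec x$, and $0$ otherwise. So the zero pattern of either matrix determines the poset.

Consider a circuit with $S\le n^2$ gates for such a matrix. Differentiate it at a point where all gates are defined. The differential of each gate is a linear combination of the differentials of its operands. So we obtain a circuit for the same matrix with $S$ gates of the form $\alpha a+\alpha'a'$, where $\alpha,\alpha'\in\R$, and $a,a'$ are inputs, zero, or earlier gates.

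The \emph{wiring} of this circuit specifies, for each gate, its two operands and the output it provides, if any. An output $x$ that is not provided by a gate must equal input $x$, since the diagonal entries are nonzero. There are at most $((n+S+1)^2(n+1))^S=n^{O(S)}$ wirings.

For a fixed wiring, the $n^2$ matrix entries are polynomials of degree at most $S$ in the $2S$ coefficients. R\'onyai, Babai, and Ganapathy~\cite{rbg} proved that polynomials in $\nu$ variables whose degrees sum to $d$ have at most $\binom{d+\nu}{\nu}$ zero patterns. Here this is at most $\binom{n^2S+2S}{2S}=n^{O(S)}$. Shorter circuits can be padded, so circuits with at most $S$ gates yield $n^{O(S)}$ zero patterns in total. For $S=\lfloor c\,nk/\log n\rfloor$ with small $c$, this is less than half the number of our posets. So for some poset neither $Z$ nor $M$ has such a circuit.
\end{proof}

\mypar{The role of subtraction}
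Eliminating common subexpressions from $U$ cannot give Theorem~\ref{th:main}, or even $o(nk)$ operations when $k$ is a fixed power of $n$ below $n$. The next statement concerns the factor $U$; we do not claim it for $Z$.

\begin{theorem}\label{th:mono}
Fix $\varepsilon>0$, and let $n^\varepsilon\le k\le n^{1-\varepsilon}$. There is a poset with at most $n$ elements and width at most $k$, and a minimal chain decomposition of it, such that every program for $U$ without subtractions has $\Omega(nk)$ operations. The constant depends on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\kappa=\lfloor k/2\rfloor$ and $W=\lfloor n/(4\kappa)\rfloor$, so that $W\ge n^{\varepsilon/2}$ for large $n$. Take $\kappa$ upper and $\kappa$ lower chains, each with $2W$ elements. Choose shifts $d_{ij}\in\{0,\dots,W-1\}$ independently and uniformly. Put element $b$ of lower chain $j$ below element $a$ of upper chain $i$ if and only if $b\le a-d_{ij}$. This is a partial order. The bottoms of the upper chains and the tops of the lower chains form an antichain, so the decomposition is minimal.

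Let $A$ be the submatrix of $U$ with upper rows and lower columns. Its ones are the positions with $b=a-d_{ij}$, and there are at least $\kappa^2W=\Omega(nk)$ of them. A $p\times p$ all-one submatrix of $A$ uses $p$ distinct upper chains and $p$ distinct lower chains, and it forces $d_{ij}=a_i-b_j$ on them. Then $2p-1$ of these shifts determine the other $(p-1)^2$. So such a submatrix exists with probability at most $\kappa^{2p}W^{-(p-1)^2}$, which is below $1$ for a constant $p=p(\varepsilon)$. Fix shifts for which none exists.

If a zero-one matrix has $e$ ones and no $p\times p$ all-one submatrix, then every circuit of addition gates for it has at least $e/(p-1)^2$ wires~\cite{mehlhorn,pippenger,js}. A program for $U$ with $S$ additions yields such a circuit for $A$ with at most $2S+n$ wires, by setting the upper inputs to zero. Hence $S=\Omega(nk)$.
\end{proof}

\section{Conclusions}

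For $k\ge n^{27/28}$, the zeta and M\"obius transforms on posets of width at most $k$ have worst-case arithmetic complexity $\Theta(nk/\log n)$. The upper bound keeps the factorization $Z=UV$, cuts the staircases of $U$ into short runs, and spends one addition on each run, apart from a subquadratic overhead. The threshold $n^{27/28}$ comes from the overhead in Theorem~\ref{th:multi}, and any improvement of its exponent would widen the range. Whether $o(nk)$ operations suffice for all posets of smaller width, such as $k=\sqrt n$, remains open.

\end{document}
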